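# HOW FAR THE STABILITY ESTIMATES IN BOUNDARY CONTROL OF THE REACTION $A+B\to C$ CAN BE IMPROVED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the stability constants for the boundary-controlled reaction-diffusion system $A+B\to C$ depend on the reaction rate $k$, for bounded nonnegative data. The derivative of the terminal state with respect to the control is $O(k^{1/2})$ in $L^2$. No smaller exponent is valid for all diffusivities $d_1,d_2$: in a circular cylinder fed through its lateral surface, the growth is at least $k^{1/2-\eta}$ for suitable controls if $d_1/d_2$ is small in terms of $\eta$. For a cylinder fed through a base, we consider three further estimates: Lipschitz dependence on the initial data in $C([0,T];L^p)$ with $p>1$, the dual bound for the adjoint state, and the $L^4$ bound for the gradient used in semi-smooth Newton methods. Each holds uniformly in $k$ and in the data if and only if $d_1=d_2$.

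*Mathematics Subject Classification.* 35K57, 49K40, 35B25.

*Key words and phrases.* Reaction-diffusion equations, boundary control, fast reaction, sensitivity, lower bounds.

## 1. Introduction

Griesse and Volkwein [GV03] analyze a reactor in which a substance $B$ is sprayed in through the boundary and reacts with a substance $A$. Their second-order conditions and Newton methods rest on estimates for the linearized and adjoint equations; see Proposition 3.2, (B.19) and Remark 4.3 there. The constants come from Gronwall's inequality and are exponential in a power of the reaction rate $k$. Later studies of boundary control for reaction-diffusion systems, such as [BJT10, CCM26], also keep the rates fixed. We ask how much of the dependence on $k$ is real.

One might expect that none of it is. The system is an $L^1$ contraction, and its adjoint obeys a maximum principle. The duality method [PS97] bounds the linearized state in $L^2$ of space-time, independently of $k$. Its refinement [CDF14] gives every finite exponent in smooth domains if the diffusivities are close enough. The cost in [GV03], however, observes the state at a single time. There we find two obstructions.

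First, the exponential constant can be replaced by $Ck^{1/2}$ (Proposition 3.1), but no smaller exponent works for all diffusivities (Theorem 3.2). The example has the initial concentrations used in [GV03] and a ramp control. A cylindrical reaction front collapses onto the axis, and we follow it almost down to the radius $k^{-1/2}$.

Second, the scale-invariant estimates listed in the abstract have constants independent of $k$ and of the data only if $d_1=d_2$ (Theorem 4.1 and Corollary 4.2). Closeness of the diffusivities does not help. This covers the domain, nozzle and diffusivities of [GV03, Section 5], with zero control and suitably chosen initial data.

The closest earlier results concern limit equations. As $k\to\infty$, the difference of the concentrations solves a diffusion equation whose coefficient depends on the sign of the solution [Eva80, DHMP99]. Caffarelli and Stefanelli [CS08], and Kriventsov and Soria-Carro [KS24, Section 8], disprove regularity for equations of this type by self-similar solutions in which one phase shrinks to a point. The idea of focusing comes from such examples. They give no rate in $k$, and our proof of Theorem 3.2 works with the system at finite $k$. Fabes and Kenig [FK81] showed that a freely prescribed diffusion coefficient, oscillating on finer and finer scales, can produce singular transition probabilities. Theorem 4.1 borrows this mechanism. Its new content is that a mass-action system with constant coefficients generates such a cascade by itself, for every ratio $d_1/d_2\neq1$.

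Section 2 fixes the setting. Section 3 determines the growth exponent, and Section 4 treats constants independent of $k$. Conclusions are drawn in Section 5. The longer proofs are collected in two appendices.

## 2. The problem formulation

**2.1. The state equations.** Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. The shape function $\alpha\in L^\infty(\Sigma)$ is nonnegative and vanishes outside the control boundary $\Gamma_c$. We consider

$$
(c_i)_t=d_i\Delta c_i-kc_1c_2\ \text{ in }Q,\qquad \partial_nc_1=0,\quad d_2\partial_nc_2=u(t)\alpha\ \text{ on }\Sigma,\qquad c_i(0)=c_{i0}, \tag{2.1}
$$

for $i=1,2$. Unequal rates $k_1,k_2$ reduce to this case by rescaling the concentrations and the control. Throughout,

$$
k\ge1,\qquad 0\le c_{i0}\le1,\qquad 0\le u\le u_b. \tag{2.2}
$$

Some sign condition is needed, since for $u=0$ the constant data $c_{10}=c_{20}=-s<0$ blow up at time $1/(ks)$. Under (2.2) there is a unique bounded weak solution. Comparison with the heat equation gives $0\le c_i\le M$, with $M$ independent of $k$. We write $d_-=\min(d_1,d_2)>0$ and $d_+=\max(d_1,d_2)$.

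The reduced cost is

$$
\hat J(u)=\sum_{i=1}^2\frac{\beta_i}2\|c_i(T)-c_{iT}\|^2_{L^2(\Omega)}+\frac\gamma2\|u-u_d\|^2_{L^2(0,T)},\qquad \beta_i\ge0,\quad\gamma>0 .
$$

We take the bound in the integral constraint of [GV03] larger than $u_bT$, so that this constraint is inactive.

**2.2. The linearized and adjoint equations.** Let $\delta c$ be the derivative of the state in a direction $(\delta c(0),h)$ of the initial data and the control. Then $(w_1,w_2)=(-\delta c_1,\delta c_2)$ solves

$$
(w_1)_t=d_1\Delta w_1-kc_2w_1+kc_1w_2,\qquad (w_2)_t=d_2\Delta w_2+kc_2w_1-kc_1w_2, \tag{2.3}
$$

with $\partial_nw_1=0$ and $d_2\partial_nw_2=h\alpha$. For two states $c,\tilde c$, the pair $(c_1-\tilde c_1,\tilde c_2-c_2)$ solves (2.3) with $\tilde c_1$ in place of $c_1$ and $h=\tilde u-u$.

In terms of the multipliers of [GV03], we put $(\varphi_1,\varphi_2)=(\lambda_1,-\lambda_2)$. The adjoint system is

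$$
-(\varphi_1)_t=d_1\Delta\varphi_1+kc_2(\varphi_2-\varphi_1),\qquad -(\varphi_2)_t=d_2\Delta\varphi_2+kc_1(\varphi_1-\varphi_2), \tag{2.4}
$$

with homogeneous Neumann conditions. For $\varphi_i(T)=(-1)^i\beta_i(c_i(T)-c_{iT})$, the gradient is $\nabla\hat J(u)=\gamma(u-u_d)+\int_{\Gamma_c}\alpha\varphi_2$.

Both systems are cooperative and therefore preserve order. If $h=0$, then $\int_\Omega (w_1\varphi_1+w_2\varphi_2)$ is constant in time.

## 3. The growth exponent

**3.1. The upper bound.** The following consequence of the duality method sets the benchmark.

**Proposition 3.1.** *There is $C=C(\Omega,T,d_1,d_2,\alpha,u_b)$ such that, under (2.2),*

$$
\|\delta c(t)\|_{L^p(\Omega)}\le Ck^{1-1/p}\big(\|\delta c(0)\|_{L^2(\Omega)}+\|h\|_{L^2(0,T)}\big)\quad\text{for }1\le p\le2,\ 0\le t\le T .
$$

*Proof.* Denote the bracket by $S$. Splitting the data into positive and negative parts, we may assume $h,w_1,w_2\ge0$. Let $w=w_1+w_2$ and $v=d_1w_1+d_2w_2$, so that $w_t=\Delta v$ and $d_-w\le v\le d_+w$. Integration over $\Omega$ gives the case $p=1$.

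Testing with $\psi=(I-\Delta)^{-1}w$, defined with Neumann conditions, gives

$$
\frac12\frac{d}{dt}\|\psi\|_{H^1}^2+\int_\Omega vw=\int_\Omega v\psi+h\int_{\Gamma_c}\alpha\psi .
$$

Young's and Gronwall's inequalities yield $\|w\|_{L^2(Q)}\le CS$. The energy $E=\|w_1\|_{L^2}^2+\|w_2\|_{L^2}^2$ satisfies $E'\le CkE+Ch^2$. Since $\int_0^TE\le CS^2$, integration gives $E(t)\le CkS^2$. The remaining exponents follow by Hölder's inequality. □

**3.2. The lower bound.** Let $D_r\subset\mathbb R^2$ be the disc of radius $r$ about the origin.

**Theorem 3.2.** *Let $\Omega=D_1\times(0,1)$, let $\Gamma_c$ be its lateral surface, and let $\alpha=1$ on $\Gamma_c$, $c_{10}=1$, $c_{20}=0$. For every $\eta\in(0,1)$ there is $\nu_0>0$ with the following property. If $d_1\le\nu_0d_2$ and $T>0$, there are $u_b,C>0$ such that, for every sufficiently large $k$, some control $0\le u_k\le u_b$ and some direction $0\le h_k\le1$, with $\delta c(0)=0$, give*

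$$
\|\delta c_1(T)\|_{L^p(\Omega)}\ge C^{-1}k^{1-1/p-\eta}\quad\text{for }1\le p\le2 .
$$

Rescaling time, we assume $d_2=1$ and $d_1=\nu<1$. Let $(a,b)$ be the state for the control $Ut$, where $U>0$, extended by $(1,0)$ to $t\le0$. It is a classical solution that depends only on $t$ and the distance $r$ from the axis. All spatial integrals in this section and in Appendix A are taken in the plane.

Comparison with time translates gives $a_t\le0\le b_t$. On the half disc $\{x_1>0\}$, the pair $(-\partial_{x_1}a,\partial_{x_1}b)$ solves the equations (2.3) with nonnegative boundary values. Hence $a_r\le0$, and $b_r>0$ for $t,r>0$. The function $V=b-\nu a$ is therefore nondecreasing in $t$, and strictly increasing in $r$ when $t>0$. Moreover,

$$
\Delta V=(b-a)_t\ge0, \tag{3.1}
$$

so $V$ is convex in $\log r$. Define the front and its amplitude by

$$
R(t)=\sup\{r\le\tfrac12:V(t,r)<0\},\qquad \mathcal A(t)=-\nu^{-1}V(t,R(t)/2),
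$$

where $\sup\emptyset=0$. Both functions are continuous, and $R$ is nonincreasing. For $t\le0$ we have $R=\frac12$ and $\mathcal A=1$. As long as $R>0$, convexity gives

$$
a\ge a-b\ge-V/\nu\ge\mathcal A\log_2(R/r)\quad\text{for }R/2\le r\le R, \tag{3.2}
$$

$$
V\ge\nu\mathcal A\log_2(r/R)\quad\text{for }r\notin(R/2,R),\text{ provided that }R<\tfrac12 . \tag{3.3}
$$

Set $\delta=k^{-1/(2+2\eta)}$, and let $M$ be a bound for $a$ and $b$ on $t\le1$ that is independent of $k$. The next two statements are proved in Appendix A.

**Lemma 3.3.** *Let $\rho\ge\delta$, $0<d\le1$ and $\Lambda=k\nu\rho^\eta/6$. Suppose that $0\le f\le M$ and $f_t\le d\Delta f-\Lambda f$ on $(t-\rho^2,t]\times(y+D_{\rho/8})$. Then $f(t,y)\le k^{-2}$ if $k$ is large in terms of $\eta,\nu,M$.*

**Proposition 3.4.** *For every $\eta\in(0,1)$ there are $\tau_0,\nu_0\in(0,1)$ such that, for $\nu\le\nu_0$, $U>0$ and $k\ge k_0(\eta,\nu,U)$,*

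$$
\mathcal A(t)>R(t)^\eta\quad\text{whenever }t\le\tau_0\text{ and }R(t)\ge\delta .
$$

*Proof of Theorem 3.2.* We have $V_t\ge\nu\Delta V$, $V_r(t,1)=Ut$ and $V(0)=-\nu$. By comparison with the heat equation we can fix $U$, independently of $k$, so that $V(\min(T,\tau_0),0)>0$. For large $k$ there is then a time $t_*\in(0,\min(T,\tau_0))$ with $R(t_*)=\delta$. Proposition 3.4 and (3.2) give $a(t_*,\delta/2)\ge\delta^\eta$.

On the other hand, $a(t_*,2\delta)<\delta^\eta/2$. Otherwise Lemma 3.3 would give $b(t_*,\delta)\le k^{-2}<\nu a(t_*,\delta)$, although $V(t_*,\delta)=0$. Thus $-ra_r(t_*,r)\ge\delta^\eta/(2\ln4)$ for some $r\in(\delta/2,2\delta)$. Since $-a_t\ge-\nu\Delta a$,

$$
\int_{D_r}-a_t(t_*)\ge-2\pi\nu ra_r(t_*,r)\ge\nu\delta^\eta .
$$

By Hölder's inequality,

$$
\|a_t(t_*)\|_{L^p}\ge C^{-1}\delta^{\eta-2(1-1/p)}\ge C^{-1}k^{1-1/p-\eta}.
$$

Take $u_b=U$, $u_k(t)=U(t-T+t_*)_+$ and $h_k=u_k'/U$. The initial state is an equilibrium, so a time shift of this control shifts the state. Differentiating with respect to the shift gives $\delta c_1(T)=a_t(t_*)/U$. □

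**Remark 3.5.** In Theorem 3.2, take $\beta_1>0$, $u_d=u_k$ and $c_{iT}=c_i(T)$. Then $u_k$ is the unique global minimizer and the residual vanishes, which is the most favourable case of [GV03, Theorem 3.15]. The reduced Hessian is the form $\gamma\|h\|^2+\sum_i\beta_i\|\delta c_i(T)\|^2$. Its norm lies between $C^{-1}k^{1-2\eta}$ and $Ck$. ◊

## 4. Constants independent of the reaction rate

**4.1. Statement of the result.** Now let $\Omega=\omega\times(0,H)$, where $\omega\subset\mathbb R^2$ is a bounded Lipschitz domain, and let $\Gamma_c=\omega\times\{0\}$. Terminal values in $[0,1]$ give adjoint states in $[0,1]$. We show that the upper value is almost attained throughout a layer, by a residual whose support has negligible volume compared with that layer.

**Theorem 4.1.** *Let $d_1\ne d_2$, $T>0$ and $\varepsilon\in(0,1)$. For every sufficiently small $\ell>0$ there are $z_0,g\in C^\infty([0,H])$, with $|z_0|<\frac12$, $0\le g\le1$ and $|\operatorname{supp}g|\le\varepsilon\ell$, that have the following property. If*

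$$
u=0,\qquad c_{10}=\tfrac12+z_0(x_3),\qquad c_{20}=\tfrac12-z_0(x_3),\qquad \varphi_1(T)=\varphi_2(T)=g(x_3),
$$

*then for $i=1,2$,*

$$
\liminf_{k\to\infty}\varphi_i(t,x)\ge1-\varepsilon\quad\text{whenever }T-\ell^2\le t\le T-\ell^2/2\text{ and }0\le x_3\le\ell .
$$

**Corollary 4.2.** *Suppose that $\int_{\Gamma_c}\alpha(t)\ge\alpha_0>0$ for almost all $t$. Each of the following statements is equivalent to $d_1=d_2$. In each, $C$ is required to be independent of $t\in[0,T]$, of all data satisfying (2.2), and of $\varphi(T)\in L^\infty(\Omega)^2$.*

a) *For some, or all, $p\in(1,\infty]$, states with the same control satisfy $\|c(t)-\tilde c(t)\|_{L^p}\le C\|c(0)-\tilde c(0)\|_{L^p}$.*

b) *For some, or all, $q\in[1,\infty)$, we have $\|\varphi(t)\|_{L^q}\le C\|\varphi(T)\|_{L^q}$.*

c) $\|\int_{\Gamma_c}\alpha\varphi_2\|_{L^4(0,T)}\le C\|\varphi(T)\|_{L^2(\Omega)}$.

*Proof.* Let $d_1=d_2=d$. For $h=0$, order preservation gives $|w_1|+|w_2|\le e^{td\Delta}(|w_1(0)|+|w_2(0)|)$, which proves a). It also gives $|\varphi_i|\le\psi:=e^{(T-t)d\Delta}\max_j|\varphi_j(T)|$, which proves b). Statement c) follows from the energy estimate for $\psi$ and the trace inequality $\|\psi\|^2_{L^2(\partial\Omega)}\le C\|\psi\|_{L^2}\|\psi\|_{H^1}$.

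Let $d_1\neq d_2$. We use Theorem 4.1 with $\varepsilon<\frac12$, together with Fatou's lemma. Statement b) would imply $\ell^{1/q}\le C(\varepsilon\ell)^{1/q}$, and c) would imply $\ell^{1/2}\le C(\varepsilon\ell)^{1/2}$. Both are false for small $\varepsilon$.

For a), restart the system at $t_0=T-\ell^2$. The concentrations at that time take values in a compact subset of $(0,1)$. We may therefore differentiate a) in the direction $w_1(t_0)=0$, $w_2(t_0)=\mathbf 1_{\{x_3<\ell\}}$. For large $k$ this gives

$$
\tfrac12|\omega|\ell\le\int_{\{x_3<\ell\}}\varphi_2(t_0)=\int_\Omega(w_1+w_2)(T)\,g\le C\ell^{1/p}(\varepsilon\ell)^{1-1/p},
$$

which is again false for small $\varepsilon$. □

**Remark 4.3.**

1) The excluded cases $p=1$ and $q=\infty$ hold for all diffusivities, by order preservation.

2) The pair $kc$ solves (2.1) with rate one. So for a fixed rate and $u=0$, the solution map on bounded nonnegative data is globally Lipschitz from $L^p$ to $L^\infty(0,T;L^p)$, $p>1$, exactly when $d_1=d_2$.

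3) The example occurs at an optimum. Take $\beta_i=1$, $u_d=0$, $c_{1T}=c_1(T)+g$ and $c_{2T}=c_2(T)-g$. Any control $u\ge0$ lowers $c_1$ and raises $c_2$, so $u=0$ is the unique global minimizer. ◊

**4.2. The limit equation.** From now on $x$ stands for $x_3$. Functions on $[0,H]$ with Neumann conditions are identified with even $2H$-periodic functions. The fast reaction limit is

$$
z_t=\phi(z)_{xx},\qquad\phi(z)=d_1z_+-d_2z_- . \tag{4.1}
$$

For bounded Lipschitz data on $\mathbb R$, this nondegenerate filtration equation has a unique bounded solution with $z_t,\phi(z)_{xx}\in L^2_{\rm loc}([0,\infty)\times\mathbb R)$; see [Vaz07] for the general theory. Positive multiples and parabolic rescalings of solutions are solutions. Let $\mathcal Z$ be the set of solutions with even, compactly supported Lipschitz data.

A *coefficient* is a measurable function $\sigma(t,x)$ with values in $[d_-,d_+]$. We write $\sigma\sim z$ if $\sigma=d_1$ almost everywhere on $\{z>0\}$ and $\sigma=d_2$ almost everywhere on $\{z<0\}$. For $g\in C_c^\infty(\mathbb R)$, let $P^\sigma_{t_1}g$ be the solution, for $t\le t_1$, of

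$$
\psi_t+\sigma\psi_{xx}=0,\qquad\psi(t_1)=g. \tag{4.2}
$$

The operator $P^\sigma_{t_1}$ is well defined, linear, order preserving and contractive in the maximum norm (Appendix B.1). We need five lemmas, all proved in Appendix B.

**Lemma 4.4.** *Let $z_n\to z$ in $L^1_{\rm loc}([t_0,t_1]\times\mathbb R)$ and $\sigma_n\sim z_n$. There are $\tilde\sigma_n\sim z$ such that $P^{\sigma_n}_{t_1}g-P^{\tilde\sigma_n}_{t_1}g\to0$ locally uniformly on $[t_0,t_1]\times\mathbb R$, for every $g\in C_c^\infty(\mathbb R)$.*

The building block is a growing wave with a periodic sign pattern. Angle brackets denote the mean over a period.

**Lemma 4.5.** *Let $d_1\ne d_2$. There are $l,\kappa,\mu>0$ and a solution $W$ of (4.1) on $\mathbb R^2$, nonzero almost everywhere, such that*

$$
W(t,x+l)=e^{\kappa l}W(t,x),\qquad|W|+|\phi(W)_x|\le Ce^{\mu t+\kappa x}.
$$

*Its coefficient has the form $\sigma_0(x+t)$ with $\sigma_0$ of period $l$. Moreover, there is a nonconstant $l$-periodic function $\varrho$, bounded above and below by positive constants, with $\langle\varrho\rangle=1$ and the following property. For smooth $l$-periodic $m$, the periodic solution of*

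$$
\Phi_t+\sigma_0(x+t)\Phi_{xx}=0,\qquad\Phi(0)=m,
$$

*tends uniformly to $\langle\varrho m\rangle$ as $t\to-\infty$.*

The next lemma appends one scale to a given solution. A fine copy of $W$ is placed far away, where it has almost no influence until time $t_*$. Immediately afterwards it sweeps over the region of interest.

**Lemma 4.6.** *Let $d_1\neq d_2$, $z\in\mathcal Z$, $t_*>0$ and $t_n=t_*+n^{-1/2}$. There are $z_n\in\mathcal Z$ such that, for any $\sigma_n\sim z_n$, one can find $\tilde\sigma_n\sim z$ with*

$$
P^{\sigma_n}_{t_n}\big[g\,m(n|\cdot|)\big]-\langle\varrho m\rangle P^{\tilde\sigma_n}_{t_*}g\longrightarrow0\quad\text{locally uniformly on }[0,t_*]\times\mathbb R,
$$

*for all $g\in C_c^\infty(\mathbb R\setminus\{0\})$ and all smooth $l$-periodic $m$.*

The last two lemmas move the construction to the prescribed terminal time and to finite reaction rates.

**Lemma 4.7.** *Let $0<T'<T$, and let $\bar z$ be an even $2H$-periodic solution of (4.1). There are even $2H$-periodic solutions $z_n$ with smooth initial data such that $z_n(T'+\cdot)\to\bar z$ in $L^2((0,T-T')\times(0,H))$.*

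**Lemma 4.8.** *Let $u=0$, let $c_{10},c_{20}$ be smooth, even and $2H$-periodic, and let $z$ solve (4.1) with datum $c_{10}-c_{20}$. Let $g\in C_c^\infty(-H,H)$ be even and nonnegative, and let $\varphi_1(T)=\varphi_2(T)=g$ on $[0,H]$. For $0\le t_0<T$, $x_0\in[0,H]$ and $i=1,2$,*

$$
\liminf_{k\to\infty}\varphi_i(t_0,x_0)\ge\inf_{\sigma\sim z}P^\sigma_Tg\,(t_0,x_0).
$$

**4.3. Proof of Theorem 4.1.** Jensen's inequality gives $\langle\sqrt\varrho\rangle<1$. Mollifying $\sqrt\varrho$, we obtain a smooth positive $l$-periodic $m$ and a number $\vartheta$ with

$$
\max\{\langle m\rangle,\langle\varrho/m\rangle\}<\vartheta<1 .
$$

Let $\mathcal K=[0,\frac34]\times[-1,1]$. Choose $z^0\in\mathcal Z$ with a nonnegative, nonzero datum, so that its only coefficient is $d_1$. Choose an even $g_0\in C_c^\infty(\mathbb R\setminus\{0\})$ with $0\le g_0\le1$ and $P^{d_1}_1g_0>1-\varepsilon/2$ on $\mathcal K$. Put $G=\operatorname{supp}g_0$.

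We construct $z^j\in\mathcal Z$, times $t^j\in[1,\frac54)$ and even positive functions $\Pi_j$, smooth away from $0$, such that

$$
\int_G\Pi_j<2|G|\vartheta^j,\qquad\sup_{\sigma\sim z^j}\max_{\mathcal K}P^\sigma_{t^j}[g_0/\Pi_j]<2\vartheta^j,\qquad\inf_{\sigma\sim z^j}\min_{\mathcal K}P^\sigma_{t^j}g_0>1-\frac\varepsilon2 .
$$

For $j=0$, take $t^0=1$ and $\Pi_0=1$. Given stage $j$, apply Lemma 4.6 to $(z^j,t^j)$, and set $z^{j+1}=z_n$, $t^{j+1}=t_n$ and $\Pi_{j+1}=\Pi_j\,m(n|\cdot|)$. For large $n$, the first inequality follows by periodic averaging. The second follows from the lemma with multiplier $1/m$, and the third from the lemma with multiplier $1$.

Let $\Theta:\mathbb R\to[0,1]$ be smooth, with $\Theta=0$ below $\frac12$ and $\Theta=1$ above $1$. The function $g_1=g_0\Theta(\Pi_j)$ satisfies $g_1\ge g_0-g_0/\Pi_j$ and $|\operatorname{supp}g_1|\le4|G|\vartheta^j$. Fix $j$ so large that

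$$
|\operatorname{supp}g_1|\le\varepsilon,\qquad\inf_{\sigma\sim z^j}\min_{\mathcal K}P^\sigma_{t^j}g_1>1-\varepsilon. \tag{4.3}
$$

By Lemma 4.4, a strict inequality of this kind is eventually satisfied along any sequence of solutions that converges in $L^1_{\rm loc}$ to the given one.

Periodize the datum of $z^j$ with period $2H/\ell$. As $\ell\to0$, the solutions converge to $z^j$ in $L^1_{\rm loc}$, by inequality (B.2) below with $\zeta=e^{-d_+t}/\cosh x$. So they satisfy (4.3) for small $\ell$. Rescale space by $\ell$ and time by $\ell^2$, put $g=g_1(\cdot/\ell)$, and apply Lemma 4.7 with $T'=T-\ell^2t^j$. We obtain an even $2H$-periodic solution $z$ with smooth datum such that

$$
\inf_{\sigma\sim z}P^\sigma_Tg>1-\varepsilon\quad\text{on }[T-\ell^2,T-\ell^2/2]\times[0,\ell].
$$

Let $z_0$ be any sufficiently small positive multiple of $z(0)$. Lemma 4.8 completes the proof. □

## 5. Conclusion

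For bounded nonnegative data, the $C([0,T];L^2)$ bound for the linearized state holds with the constant $Ck^{1/2}$, and $\frac12$ is the least exponent valid for all diffusivities. The three estimates of Corollary 4.2 are uniform only for equal diffusivities.

Theorem 4.1 gives no rate in $k$. We also do not decide whether the particular map $h\mapsto\delta c(T)$, from $L^2(0,T)$ to $L^2(\Omega)^2$, is uniformly bounded when $d_1/d_2$ is close to one.

## Appendix A. Proofs for Section 3

**A.1. Proof of Lemma 3.3.** The function

$$
Me^{-\Lambda(t'-t+\rho^2)}+2Me^{-\sqrt\Lambda\rho/12}\sum_{i=1}^2\cosh\big(\sqrt\Lambda(y_i'-y_i)\big)
$$

is a supersolution in $(t',y')$, and it is at least $M$ on the parabolic boundary. Hence $f(t,y)\le M(e^{-\Lambda\rho^2}+4e^{-\sqrt\Lambda\rho/12})$. The claim follows because $\Lambda\rho^2\ge\nu\delta^{-\eta}/6$ grows like a positive power of $k$. □

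**A.2. Proof of Proposition 3.4.** Let $\mu$ be the principal Dirichlet eigenvalue of $-\Delta+\frac12\xi\cdot\nabla$ on the annulus $\{2/K<|\xi|<K\}\subset\mathbb R^2$. Let $\chi$ be its positive radial eigenfunction, with $\max\chi=1$. The Rayleigh quotient has the weight $e^{-|\xi|^2/4}$, and a logarithmic cut-off shows that $\mu\to0$ as $K\to\infty$. Fix $K\ge2$ with $\mu\le\eta/4$, and put $L=3K$ and $\tau_0=K^{-2}$.

We will choose $N\ge576L^2$ large, then $\nu$ small, and finally $k$ large. In this proof, constants $C$ depend only on $\eta$.

Suppose that the claim first fails at $t_0\in(0,\tau_0]$, and let $\rho=R(t_0)\ge\delta$. Then $\mathcal A\ge R^\eta$ for $t\le t_0$, with equality at $t_0$. Note that $\rho^\eta\ge k^{-1/4}$.

By (3.2) and monotonicity, $a\ge\rho^\eta/6$ on $D_{7\rho/8}$ for $t\le t_0$. Lemma 3.3 gives

$$
b\le k^{-2}\quad\text{on }D_{3\rho/4}\text{ for }t\le t_0. \tag{A.1}
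$$

Next let $t\le t_0$ and $R'=R(t-\rho^2)\le\frac14$. By (3.3), $b\ge V\ge\nu\rho^\eta/2$ for $r\ge\frac32R'$, from time $t-\rho^2$ on. Lemma 3.3 at $|y|=2R'$ and monotonicity in $r$ give

$$
a(t,r)\le k^{-2}\quad\text{for }r\ge2R'. \tag{A.2}
$$

*Step 1: the front is slow just before $t_0$.* Let $S(\cdot)$ be the Dirichlet heat semigroup of $D_{3\rho/4}$. By (A.1),

$$
a(t_0)\ge e^{-1/k}S(\nu s)\,a(t_0-s)\quad\text{for }0\le s\le\min(N\rho^2,t_0). \tag{A.3}
$$

If $\nu N$ is small enough, scaling shows that $S(\nu s)1\ge2^{-\eta/2}$ on $\overline D_{\rho/2}$ for these $s$. If $a(t_0-s)\ge(2\rho)^\eta$ on $D_\rho$ for one such $s$, then

$$
\mathcal A(t_0)\ge e^{-1/k}2^{\eta/2}\rho^\eta-k^{-2}/\nu>\rho^\eta,
$$

which is false. This excludes $t_0\le N\rho^2$, since $a(0)=1\ge(2\rho)^\eta$. By (3.2), it also excludes $R(t_0-N\rho^2)\ge2\rho$. Hence

$$
N\rho^2<t_0,\qquad R(t_0-N\rho^2)<2\rho .
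$$

In particular $\rho<\frac12$, so (3.3) applies at $t_0$.

*Step 2: the last fast scale.* Let $s_1$ be the smallest $s\in[N\rho^2,t_0]$ with $R(t_0-s)=\sqrt s/L$. It exists by Step 1 and because $R(0)=\frac12$. Put $s_2=s_1/144$ and $s_3=4L^2\rho^2$, so that $s_3\le s_2$. We have $R(t_0-s)\le\sqrt s/L$ on $[s_3,s_1]$, and (A.2) yields

$$
a(t_0-s,r)\le k^{-2}\quad\text{for }s_3\le s\le s_2,\ r\ge\sqrt s/K. \tag{A.4}
$$

Write $R_1=R(t_0-s_1)=4\sqrt{s_2}/K$ and $\mathcal A_1=\mathcal A(t_0-s_1)\ge R_1^\eta$. Consider the annulus $R_1/4<r<R_1/2$. There $a-b\ge\mathcal A_1$ at time $t_0-s_1$, and $a-b\le k^{-2}$ at time $t_0-s_2$. Between these times, (3.3) and monotonicity give $-2\nu\mathcal A_1\le V\le b(t_0-s_2,R_1/2)$ on the annulus.

Test (3.1) with a function $\zeta\ge0$ of integral one, supported in the annulus, with $\|\Delta\zeta\|_{L^1}\le CR_1^{-2}$. Since $s_1=L^2R_1^2$, we get

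$$
\mathcal A_1-k^{-2}\le C\max\{\nu\mathcal A_1,\ b(t_0-s_2,R_1/2)\}.
$$

For small $\nu$ it follows that

$$
b(t_0-s_2,r)\ge C^{-1}s_1^{\eta/2}\quad\text{for }r\ge2\sqrt{s_2}/K. \tag{A.5}
$$

*Step 3: little of $B$ is lost on the slow scales.* The function $s^\mu\chi(r/\sqrt s)$, with $s=t_0-t$, solves the heat equation. On the region $s_3\le s\le s_2$, $2/K<r/\sqrt s<K$, which lies inside the unit disc, (A.4) gives $b_t\ge\Delta b-b/k$. By comparison and (A.5), in this region

$$
b(t_0-s,r)\ge C^{-1}s_1^{\eta/2}(s/s_2)^\mu\chi(r/\sqrt s).
$$

Using $s_1\ge N\rho^2$, $\mu\le\eta/4$ and monotonicity in $r$, we conclude that

$$
b(t_0-s_3,r)\ge C^{-1}N^{\eta/4}\rho^\eta\quad\text{for }r\ge2KL\rho. \tag{A.6}
$$

*Step 4: too little of $A$ is left to survive.* By (3.3), (A.1) and monotonicity,

$$
a(t_0,r)\le\rho^\eta\max\{1,\log_2(\rho/r)\}+k^{-2}/\nu\quad\text{on }D_{3\rho/4}.
$$

Integrating (A.3) and using the symmetry of $S$, we find $\int_{D_{\rho/2}}a(t_0-s_3)\le C\rho^{2+\eta}$. The function $a(t_0-s_3)$ is radially nonincreasing, and by (A.4) it is at most $k^{-2}$ outside $D_{6\rho}$. Hence

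$$
\int_{D_1}a(t)\le C\rho^{2+\eta}\quad\text{for }t\ge t_0-s_3. \tag{A.7}
$$

Let $\psi$ solve $\psi_t+\Delta\psi=0$ on $D_1$ with Neumann conditions, where $\psi(t_0)$ is a fixed nonnegative bump of integral one, rescaled to $D_\rho$. The maximum principle gives $0\le\psi\le C\rho^{-2}$ and $|\Delta\psi|\le C\rho^{-4}$. Comparison with the Dirichlet problem on $D_{4KL\rho}\subset D_1$, together with scaling, gives $\int_{\{r\ge2KL\rho\}}\psi(t_0-s_3)\ge C^{-1}$. Since the control is nonnegative, (3.1) implies

$$
\frac d{dt}\int_{D_1}(b-a)\psi\ge(1-\nu)\int_{D_1}a\,\Delta\psi .
$$

Integration over $[t_0-s_3,t_0]$, with (A.6) and (A.7), yields

$$
\int_{D_1}(b-a)(t_0)\,\psi(t_0)\ge(C^{-1}N^{\eta/4}-C)\rho^\eta .
$$

The right-hand side is positive for large $N$. But $b\le\nu a\le a$ on $D_\rho$ at time $t_0$, a contradiction. □

## Appendix B. Proofs for Section 4

**B.1. Three estimates and the proof of Lemma 4.4.** Let $\bar d=(d_1+d_2)/2$. For the equation $\psi_t+\bar d\psi_{xx}=f$ with zero terminal value, the map $f\mapsto\psi_{xx}$ has norm at most $1/\bar d$ on $L^2$ and is bounded on $L^3$. Also $|\sigma-\bar d|\le(d_+-d_-)/2<\bar d$. As in [CDF14], interpolation and a Neumann series therefore solve

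$$
\psi_t+\sigma\psi_{xx}=f,\qquad\psi(t_1)=g\in C_c^\infty(\mathbb R),
$$

in $W^{1,2}_2((t_0,t_1)\times\mathbb R)$ for $f\in L^2$. For $f=0$ they also bound $\psi_{xx}$ in $L^s$, for some $s>2$. All bounds are uniform in $\sigma$. Here $W^{1,2}_2$ is the space with $\psi,\psi_t,\psi_{xx}\in L^2$, which embeds into the bounded continuous functions. The same construction works for periodic data and coefficients.

We use the Alexandrov–Krylov–Tso maximum principle [Lie96, Theorem 7.1] in the following form. Let $\mathcal R=(t_0,t_1)\times(x-R,x+R)$. If $e\in W^{1,2}_2(\mathcal R)$ satisfies $e_t+\sigma e_{xx}\ge f$, and $e\le0$ on the top and the sides of $\mathcal R$, then $e\le C(d_\pm)R^{1/2}\|f\|_{L^2(\mathcal R)}$. If $e_t+\sigma e_{xx}=f$, we subtract the barrier $\|e\|_\infty R^{-2}\big((y-x)^2+2d_+(t_1-t)\big)$ from $\pm e$ and obtain

$$
|e(t_0,x)|\le\sup_{|y-x|\le R}|e(t_1,y)|+\frac{2d_+(t_1-t_0)}{R^2}\|e\|_\infty+CR^{1/2}\|f\|_{L^2(\mathcal R)}. \tag{B.1}
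$$

Letting $R\to\infty$ in (B.1) and in its one-sided version gives the properties of $P^\sigma_{t_1}$ stated after (4.2). Inequality (B.1) also implies the following.

> **(S)** Let $\psi_n,\tilde\psi_n$ be uniformly bounded solutions of the equation in (4.2), with coefficients $\sigma_n,\tilde\sigma_n$. Suppose that $\sigma_n-\tilde\sigma_n\to0$ locally in measure, that $|(\tilde\psi_n)_{xx}|^2$ is locally equi-integrable, and that $(\psi_n-\tilde\psi_n)(t_1)\to0$ locally uniformly. Then $\psi_n-\tilde\psi_n\to0$ locally uniformly.

Indeed, the difference has the right-hand side $(\tilde\sigma_n-\sigma_n)(\tilde\psi_n)_{xx}$, which tends to zero in $L^2_{\rm loc}$.

To prove Lemma 4.4, let $\tilde\sigma_n$ be the coefficient with $\tilde\sigma_n\sim z$ that agrees with $\sigma_n$ on $\{z=0\}$. Then $\sigma_n-\tilde\sigma_n\to0$ locally in measure, and (S) applies by the $L^s$ bound. □

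We record two standard estimates for (4.1). The first is Kato's inequality. Let $z,\tilde z$ be solutions on $x>0$, and let $\zeta\ge0$ be smooth, with $\zeta_x(t,0)\le0$ and with sufficient decay at infinity. Multiplying the difference of the equations by $\zeta\operatorname{sign}(z-\tilde z)$ gives

$$
\frac d{dt}\int_0^\infty|z-\tilde z|\zeta\le\int_0^\infty|z-\tilde z|\big(\zeta_t+d_+|\zeta_{xx}|\big)+\big(\zeta\,|\phi(z)_x-\phi(\tilde z)_x|\big)(t,0). \tag{B.2}
$$

For the second, let $Y=\int_0^xz$, where $z$ is a Neumann solution on $(0,H)$, so that $Y_t=\phi(Y_x)_x$. Suppose that $\tilde Y_t=(\phi(\tilde Y_x)+f_1)_x+f_2$ and that $\tilde Y=Y$ at $x=0,H$. Testing with $Y-\tilde Y$ and using the strong monotonicity of $\phi$ gives

$$
\|Y-\tilde Y\|_{L^\infty L^2}+\|z-\tilde Y_x\|_{L^2L^2}\le C\big(\|(Y-\tilde Y)(0)\|_{L^2}+\|f_1\|_{L^2L^2}+\|f_2\|_{L^2L^2}\big). \tag{B.3}
$$

**B.2. Proof of Lemma 4.5.** We seek $\phi(W)=e^{-\theta t}F(x+t)$ with $F\in C^1$. This requires $d_iF''-F'+\theta F=0$, with $i=1$ where $F>0$ and $i=2$ where $F<0$.

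For $\theta>1/(4d_-)$, each of these equations has solutions whose consecutive zeros are at distance $l_i=2\pi d_i/\sqrt{4d_i\theta-1}$. From one zero to the next, $|F'|$ is multiplied by $e^{l_i/(2d_i)}$. Join positive and negative arcs alternately, with matching slopes. Then $F(\xi+l)=e^{\kappa l}F(\xi)$, where

$$
l=l_1+l_2,\qquad\kappa l=\frac{l_1}{2d_1}+\frac{l_2}{2d_2}.
$$

As $\theta\downarrow1/(4d_-)$, the length belonging to $d_-$ tends to infinity while the other stays bounded. Hence $\kappa\to1/(2d_-)$, and we can fix $\theta$ with $\mu=\kappa-\theta>0$. This gives $W$.

Define

$$
I(\xi)=\int_\xi^\infty\exp\Big(-\int_\xi^{\xi'}\frac1{\sigma_0}\Big)d\xi',\qquad\varrho=I/\sigma_0 .
$$

The function $I$ is positive, periodic and Lipschitz, and $I'=\varrho-1$. Thus $\langle\varrho\rangle=1$. Since $\sigma_0$ has jumps, $\varrho$ is not constant.

The function $\Psi(t,\xi)=\Phi(t,\xi-t)$ satisfies $\Psi_t=-\sigma_0\Psi_{\xi\xi}-\Psi_\xi$. Therefore

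$$
\frac d{dt}\langle\varrho\Psi\rangle=\langle(I'-\varrho)\Psi_\xi\rangle=0,\qquad\frac d{dt}\langle\Psi_\xi^2\rangle=2\langle\sigma_0\Psi_{\xi\xi}^2\rangle\ge2d_-(2\pi/l)^2\langle\Psi_\xi^2\rangle .
$$

As $t\to-\infty$, the oscillation of $\Psi(t)$ tends to zero, while its weighted mean remains $\langle\varrho m\rangle$. □

**B.3. Proof of Lemma 4.6.** *Step 1: construction.* For $x\ge0$, put

$$
W_n(t,x)=W(n^2(t-t_n),nx),\qquad X=n^{1/4},\qquad\beta=2\kappa n,
$$

$$
\zeta(t,x)=\big(1+\exp(\beta(x-X)-d_+\beta^2(t_n-t))\big)^{-1}.
$$

Then $\zeta_x\le0$ and $\zeta_t+d_+|\zeta_{xx}|\le0$. Also $\zeta\ge\frac12$ on $[0,t_n]\times[0,X]$, and $W_n\zeta$ decays exponentially in $x$.

Choose a compactly supported cut-off $0\le\chi_n\le1$, equal to one on $[0,X]$, with $\int_0^\infty(1-\chi_n)|W_n(0)|\zeta(0)\le1$. Let $z_n\in\mathcal Z$ have the datum $z(0,x)+\chi_n(|x|)W_n(0,|x|)$. Its flux at $x=0$ vanishes by symmetry, and $\int_0^{t_n}|\phi(W_n)_x(t,0)|\,dt\le C/n$. So (B.2) gives

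$$
\sup_{0\le t\le t_n}\int_0^X|z_n-W_n|\le C, \tag{B.4}
$$

with $C$ independent of $n$.

*Step 2: the past is preserved.* On $[0,t_*]\times[0,X]$ we have $|W_n|\le C\exp(-\mu n^{3/2}+\kappa n^{5/4})$. Together with (B.4), this gives $\int_0^X|z_n-z|\le CX$ for $t\le t_*$. Apply (B.2) to $z_n$ and $z$, with a time-independent cut-off at scale $X$. It yields

$$
\int_0^{X/2}|z_n-z|(t)\le\int_0^X|W_n(0)|+C/X\longrightarrow0 .
$$

So $z_n\to z$ in $L^1_{\rm loc}([0,t_*]\times\mathbb R)$. Define $\tilde\sigma_n$ as in the proof of Lemma 4.4.

*Step 3: averaging on the new scale.* Let $\psi_n=P^{\sigma_n}_{t_n}[g\,m(n|\cdot|)]$. Fix $S>0$, and let $x_n\to x_0$. We claim that

$$
\limsup_{n\to\infty}\big|\psi_n(t_n-Sn^{-2},x_n)-\langle\varrho m\rangle g(x_0)\big|\le\|g\|_\infty\|\Phi(-S)-\langle\varrho m\rangle\|_\infty. \tag{B.5}
$$

Choose $y_n\in(l/n)\mathbb Z$ with $|y_n-x_n|\le l/n$, and use the variables $(t,x)=(t_n+\tau/n^2,\ y_n+\xi/n)$. If $g(x_0)=0$, the rescaled terminal values tend to zero locally uniformly, and (B.1) gives the claim.

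Otherwise $x_0\ne0$, and by reflection we may assume $x_0>0$. In the new variables, $W_n=e^{\kappa ny_n}W(\tau,\xi)$. By (B.4), $e^{-\kappa ny_n}z_n$ differs from $W$ by $O(ne^{-\kappa ny_n})$ in $L^1_{\rm loc}([-S,0]\times\mathbb R)$. Since $W\ne0$ almost everywhere, the rescaled coefficients converge locally in measure to $\sigma_0(\xi+\tau)$. The terminal values converge locally uniformly to $g(x_0)m(\xi)$. By (S), the rescaled $\psi_n$ converge locally uniformly to $g(x_0)\Phi$, and (B.5) follows.

The same argument applies along subsequences, so the bound (B.5) is locally uniform in $x$. Now use (B.1) on $[t_*,t_n-Sn^{-2}]$, with $R=n^{-1/8}$, for $\psi_n$ minus the constant $\langle\varrho m\rangle g(x)$. Letting first $n\to\infty$ and then $S\to\infty$, we obtain $\psi_n(t_*)\to\langle\varrho m\rangle g$ locally uniformly. An application of (S) on $[0,t_*]$ finishes the proof. □

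**B.4. Proof of Lemma 4.7.** The idea is to hide the desired profile under a large, rapidly decaying oscillation, beneath which it evolves by a linear heat equation.

Let $f$ be a cosine polynomial on $[0,H]$. We construct Neumann solutions $z_N$ with Lipschitz data and the same mean as $f$ such that

$$
\int_0^xz_N(T')\to\int_0^xf\quad\text{in }L^2(0,H).
$$

This suffices. Indeed, by (B.3) we may approximate $\bar z(0)$ by such an $f$, and $z_N(0)$ by smooth data, keeping the mean in both cases.

Joining arcs of lengths $\pi\sqrt{d_1}$ and $\pi\sqrt{d_2}$ gives an even periodic function $E$ with isolated zeros and $\phi(E)''=-E$. Let $\sigma_E$ be its coefficient. Let $d_*=\langle1/\sigma_E\rangle^{-1}$, and let $\chi(\xi)=\int_0^\xi(d_*/\sigma_E-1)$ be the usual periodic corrector [BLP78]. We let $N\to\infty$ through values for which $NH$ is a multiple of the period of $E$.

The function $Z=e^{N^2(T'-t)}E(Nx)$ is a Neumann solution of (4.1). Let $y$ be the cosine polynomial with $y_t=d_*y_{xx}$ and $y(T')=f$. Let $z_N$ have the datum $Z(0)+y(0)$, and put

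$$
\tilde Y=\int_0^x(Z+y)+N^{-1}\chi(Nx)\,y .
$$

On $[0,T']\times[0,H]$ we have

$$
\tilde Y_t=(\phi(Z)+d_*y)_x+O(N^{-1}),\qquad\tilde Y_x=Z+\frac{d_*y}{\sigma_E(Nx)}+O(N^{-1}).
$$

Thus $f_1=\phi(Z)+d_*y-\phi(\tilde Y_x)$ is uniformly bounded. It is $O(N^{-1})$ wherever $|Z|$ exceeds a fixed constant, because $\tilde Y_x$ and $Z$ have the same sign there. The measure of the remaining set tends to zero, so $f_1\to0$ in $L^2$.

The function $\tilde Y$ has the same boundary values as $\int_0^xz_N$, and their initial values differ by $O(N^{-1})$. Finally, $\tilde Y(T')=\int_0^xf+O(N^{-1})$. Estimate (B.3) gives the required convergence. □

**B.5. Proof of Lemma 4.8.** Integrating the equation for $c_1$ gives

$$
\int_0^T\!\!\int_0^H\min(c_1,c_2)^2\le\int_0^T\!\!\int_0^Hc_1c_2\le H/k .
$$

Moreover, $d_1c_1-d_2c_2=\phi(c_1-c_2)+(d_1-d_2)\min(c_1,c_2)$. By (B.3), $c_1\to z_+$ and $c_2\to z_-$ in $L^2_{\rm loc}([0,T]\times\mathbb R)$.

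Let $(w_1,w_2)$ solve the equations (2.3) on $(t_0,T)\times\mathbb R$, starting from a unit Dirac mass at $x_0$ in component $i$. The components are nonnegative and, for fixed $k$, have Gaussian upper bounds. Put $w=w_1+w_2$ and $v=d_1w_1+d_2w_2$. The periodic extension of $g$ dominates $g$, so duality gives

$$
\varphi_i(t_0,x_0)\ge\int_{\mathbb R}w(T)\,g. \tag{B.6}
$$

By density, every $\psi\in W^{1,2}_2((t_0,T)\times\mathbb R)$ satisfies

$$
\int_{\mathbb R}w(T)\psi(T)=\psi(t_0,x_0)+\int_{t_0}^T\!\!\int_{\mathbb R}(w\psi_t+v\psi_{xx}). \tag{B.7}
$$

Write $v=\sigma_kw$ with a coefficient $\sigma_k$, and solve $\psi_t+\sigma_k\psi_{xx}=-w$, $\psi(T)=0$. Then (B.7) and Appendix B.1 give $\|w\|_{L^2}^2=\psi(t_0,x_0)\le C\|w\|_{L^2}$, with $C$ independent of $k$.

Take a sequence $k\to\infty$ that realizes the lower limit, and along which $w_j\rightharpoonup\bar w_j$ in $L^2$ for $j=1,2$. Dividing (2.3) by $k$ and passing to the limit gives $z_-\bar w_1=z_+\bar w_2$. Hence $\bar w_2=0$ on $\{z>0\}$ and $\bar w_1=0$ on $\{z<0\}$. Therefore $d_1\bar w_1+d_2\bar w_2=\sigma(\bar w_1+\bar w_2)$ for some $\sigma\sim z$.

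For $\psi=P^\sigma_Tg$, the double integral in (B.7) tends to zero. Together with (B.6), this proves the lemma. □
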